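# Limits of policy improvement from decomposed Q-functions in cooperative LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for cooperative multi-agent control alternates between evaluating local Q-functions and improving a structured controller. Existing work bounds the samples needed for one evaluation in terms of $n$, the state dimension of the largest value dependence set. In this paper, we determine how many evaluations are needed in the worst case, and how accurate they must be. We consider algorithms that see Q-functions and the replay distribution, but not individual transitions, and we do not limit their computation. With exact Q-functions, $n-4$ evaluations can be necessary to find *any* gain better than the initial one, and $\Omega(n)$ can be necessary when a constant-factor improvement exists. Conversely, for all coupling graphs, $n+2$ evaluations at random points of a ball of stabilizing gains almost surely determine the cost of every admissible gain. With adversarial pointwise relative error $\delta$, the worst-case excess cost after polynomially many evaluations is $\min\{1,n\delta\}$ times a bound on the mean Q-values, up to logarithmic factors.

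## 1 Introduction

Known couplings between agents can make reinforcement learning far cheaper than a centralized treatment. For the cooperative linear quadratic regulator (LQR), Syed and Bai (2025a) show that each agent's Q-function depends only on a *value dependence set*, which is computed from the state, observation and cost graphs. They build a multi-agent least square policy iteration (MALSPI) algorithm on this decomposition. Following Krauth et al. (2019), they bound the sample complexity of its evaluation step, and they leave its convergence open. Syed and Bai (2025b) extend the decomposition to nonlinear systems.

Under full observation, a good evaluation step is essentially all that is needed. Under the usual LQR assumptions, one exact Q-function yields a better gain unless the current gain is optimal (Hewer, 1971), and the iteration converges at a dimension-free rate (Fazel et al., 2018). The error floor of the inexact iteration has recently been bounded from both sides (arXiv:2612.16097).

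With a restricted policy class, actors that average over replayed states can fail, as examples with aliased states show (Imani et al., 2018; Liu et al., 2019). Those examples concern particular update rules. Other work separates value-based from model-based learning by sample size (Tu and Recht, 2019; Sun et al., 2019; Cheikhi and Russo, 2024). We know of no earlier lower bound for structured LQR that covers every way of using exact Q-functions.

In this paper, we show that the value dependence sets also govern the improvement step. Let $n$ be the state dimension of the largest such set, and consider algorithms that learn about the dynamics only through Q-functions and the replay distribution. In the worst case, one improvement takes between $n-4$ and $n+2$ exact evaluations. With polynomially many inexact evaluations, adversarial relative errors are amplified by a factor $n$, up to logarithms. Neither upper bound depends on the number of agents. We also give an instance on which MALSPI, with exact critics and a replay-averaged actor, converges to an arbitrarily suboptimal gain. A final example shows that decomposing the Q-function can reduce the number of evaluations from linear in the network size to six.

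Several of our tools are borrowed:

- The hidden orthogonal matrix comes from lower bounds for one-sided matrix–vector algorithms (Dereziński et al., 2026).
- The exact upper bound adapts the dimension count of Sontag (2002), and its conclusion is a form of value equivalence (Grimm et al., 2020).
- Amplification of errors by the square root of a feature dimension is known for misspecified linear models (Du et al., 2020; Lattimore et al., 2020).
- Optimistic elimination follows Russo and Van Roy (2013) and Jiang et al. (2017).

Our contribution is to realize both obstructions inside LQR, where every query returns entire Q-matrices, and to match them for arbitrary coupling graphs.

Section 2 defines the problem. Sections 3 and 4 treat exact and inexact Q-functions, respectively. Section 5 draws consequences for MALSPI and for the decomposition, and Section 6 concludes. All proofs are in the appendix.

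*Notation:* We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The map $\operatorname{svec}$ is the isometric vectorization of symmetric matrices. In the examples, $x^+$ is the next value of $x$, and each $w$ is a separate standard Gaussian noise.

## 2 Formulation of the policy improvement problem

We use the model of Syed and Bai (2025a) with unit process noise. There are $N$ agents with states $x_i\in\mathbb R^{n_x}$ and inputs $u_i\in\mathbb R^{n_u}$. Their dynamics, controllers and costs are

$$x_i^+=\sum_{j\in\mathcal I_S^i}(A_{ij}x_j+B_{ij}u_j)+w_i,\qquad u_i=K_ix_{\mathcal I_O^i},\qquad c_i=x_{\mathcal I_C^i}^\top S_ix_{\mathcal I_C^i}+u_{\mathcal I_C^i}^\top R_iu_{\mathcal I_C^i},$$

where $S_i\succeq0$ and $R_i\succ0$. The index sets are the in-neighborhoods in the state, observation and cost graphs $\mathcal G_S,\mathcal G_O,\mathcal G_C$. They need not contain $i$. For a stabilizing structured gain $K$, let $J_i(K)$ be the stationary mean of $c_i$, and let $J=\sum_iJ_i$.

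The value dependence set $\mathcal I_Q^j$ consists of $\mathcal I_C^j$ and all its ancestors in $\mathcal G_S\cup\mathcal G_O$. These agents form a closed subsystem. Let $G_j$, $F_j^K$ and $M_j$ be the restrictions to this subsystem of $[A\ B]$, of $\begin{bmatrix}I\\K\end{bmatrix}$, and of the matrix of $c_j$. The local Q-function and value function are quadratic forms, with matrices determined by

$$Q_j^K=\Gamma_j(P_j^K),\qquad P_j^K=(F_j^K)^\top Q_j^KF_j^K,\qquad \Gamma_j(P):=M_j+G_j^\top PG_j. \tag{1}$$

Thus $Q_j^K(x,u)$ is the total cost of agent $j$ along the noise-free trajectory from $(x,u)$, and $J_j(K)=\operatorname{Tr}P_j^K$. Set

$$n=n_x\max_j|\mathcal I_Q^j|.$$

**Definition 2.1.** A *critic-based algorithm* knows the graphs, a class $\mathcal M$ of instances containing the true one, and a set $\mathcal K$ of admissible structured gains that stabilize every instance in $\mathcal M$. In one *evaluation of accuracy $\delta$*, it chooses $K\in\mathcal K$ and receives symmetric matrices $\widetilde Q_1,\dots,\widetilde Q_N$ with

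$$(1-\delta)Q_j^K\preceq\widetilde Q_j\preceq(1+\delta)Q_j^K. \tag{2}$$

After $q$ evaluations it outputs $\widehat K\in\mathcal K$. It may be adaptive, randomized and computationally unbounded. We write $J^*=\inf_{K\in\mathcal K}J(K)$.

The answers in (2) are the *indirect* critics of Syed and Bai (2025a). Their *direct* critics $\widehat Q_i=\sum_{j:\,i\in\mathcal I_Q^j}Q_j$ are sums of these, so lower bounds in this model cover both architectures.

In Theorems 3.1 and 4.1 the algorithm is also given the cost matrices and the *replay distribution*. This is the stationary law of $(x(t),u(t))$ under pure exploration, with $u(t)\sim\mathcal N(0,\sigma_\eta^2I)$ independent over time. The algorithm is not given transitions or on-policy states.

## 3 Policy improvement from exact Q-functions

In the first example, a disturbance can be cancelled only by signalling it through an unknown rotation.

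**Example 1.** Fix $m\ge2$, $g>1$ and an orthogonal matrix $U\in\mathbb R^{m\times m}$. There are $m+3$ scalar agents, with states $s,h,z,y_1,\dots,y_m$. Agent $y_a$ has input $v_a$ and observes $s$. Agent $z$ has input $u_z$ and observes $y$. The dynamics and controllers are

$$s^+=w,\quad h^+=(g+1)s+w,\quad y^+=Uv+w,\quad z^+=h+u_z+w,\qquad v=\kappa s,\quad u_z=k^\top y.$$

Let $\beta=1+1/g$ and $D=\operatorname{diag}(1,2g^2,\dots,2g^2)$. Agent $z$ pays $z^2+u_z^2/g$, and agent $y_a$ pays $\beta D_{aa}v_a^2$. Agents $s$ and $h$ observe nothing and pay the squares of their inputs, which have no effect.

Every closed loop is nilpotent, so we let $\mathcal K$ contain all $(k,\kappa)\in\mathbb R^m\times\mathbb R^m$. Here $n=m+3$.

**Theorem 3.1 (Evaluation lower bound).** *In Example 1, $J(0)=g^2+2g+3$ and $J^*=3g+4-1/g<J(0)$ for every $U$. Let $U$ be Haar distributed and let $\sigma_\eta$ be arbitrary. Every critic-based algorithm with $q\le m-2$ exact evaluations satisfies*

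$$\Pr\big[J(\widehat K)<J(0)\big]\le\Pr\Big[Y>\frac1{2g^2-1}\Big],\qquad Y\sim\operatorname{Beta}\Big(\frac{q+1}2,\frac{m-q-1}2\Big). \tag{3}$$

*In particular:*

*(a) If $q+1\le m/(4g^2)$, the probability is at most $\exp(-m/(27g^2))$.*

*(b) For fixed $m$ and any $q\le n-5$, the bound tends to zero as $g\downarrow1$.*

To interpret the result, take $g=2$. Then $\|A\|=3$, $\|B\|=1$, all input weights lie in $[1/2,12]$, and the cost can be lowered from $11$ to $9.5$. Yet with $m/16-1$ exact evaluations, the chance of finding any improvement is at most $e^{-m/108}$. Larger $g$ gives $J(0)\ge(g/3)J^*$. In part (b) the available improvement is small, but $n-4$ evaluations are needed to find it.

The instance is easy with other feedback. One exact gradient at $(k,\kappa)=(0,e_1)$ reveals $Ue_1$, and hence an optimal gain. The obstacle is that Q-functions propagate costs backward through the dynamics. They supply products $U^\top k$, whereas the controller needs the forward product $Ue_1$.

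The next result shows that the bound is nearly exact. Let

$$d=n_x\max_j\max_{i\in\mathcal I_Q^j}\big|\{l\in\mathcal I_Q^j: i\in\mathcal I_S^l\}\big|.$$

This is $n_x$ times the largest out-degree of the state graph within a value dependence set.

**Theorem 3.2 (Evaluation upper bound).** *Consider any graphs and any instance, and suppose that $\mathcal K$ contains an open ball of structured gains. Draw*

$$q=\min\{n,2d\}+2$$

*gains independently and uniformly from this ball. Almost surely, every instance in $\mathcal M$ with the same local Q-functions at these gains has the same local Q-functions at every $K\in\mathcal K$. In particular, these $q$ exact evaluations determine $J$ on $\mathcal K$.*

For such $\mathcal K$ and $n\ge5$, the worst-case number of evaluations therefore lies between $n-4$ and $n+2$. This holds whether the goal is a single improvement or global optimization over $\mathcal K$. Example 1 has $d=m$, so the linear dependence on $d$ is also necessary.

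Theorem 3.2 relies on exact answers. We next consider errors.

## 4 Policy improvement from inexact Q-functions

A relative error needs a scale. Let $Z_j^K$ be the stationary second moment of $(x,u)$ on $\mathcal I_Q^j$ under $u=Kx$. We call $(\mathcal M,\mathcal K)$ *$(H,C)$-bounded*, with $C\ge1$, if there are $H_j>0$ summing to $H$ such that, for every instance, every $j$ and all $K,K'\in\mathcal K$,

$$\langle Z_j^K,Q_j^{K'}\rangle\le H_j,\qquad \max\big\{\|G_j\|,\ \|Z_j^K\|_F,\ \|M_j\|_F/H_j\big\}\le C. \tag{4}$$

Thus $H$ bounds the mean Q-values, and $0\le J_j\le H_j$ because $Q_j^K\succeq M_j$. The constant $C$ will enter only through a logarithm.

In the second example, a vector disturbance must be cancelled through a scalar relay.

**Example 2.** Fix integers $m\ge134$ and $q\ge1$, a number $\delta\in(0,1)$, and a unit vector $\theta\in\mathbb R^m$. There are $N=3m+2$ scalar agents, with states $s,r\in\mathbb R$ and $y,h,z\in\mathbb R^m$. Let $v$ be the inputs of the $y$ agents, and let $\Pi=I-\theta\theta^\top$. The dynamics are

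$$s^+=w,\quad y^+=\sqrt m\,(\theta s+\Pi v)+w,\quad h^+=y+w,\quad r^+=u_r+w,\quad z^+=h+u_z+w.$$

The controllers are $u_r=k^\top y$ and $u_z=\ell r$, and the other agents observe nothing. Let $\mathcal K=\{|k|\le1,\ |\ell|\le1\}$, the set of structured gains with $\|K\|\le1$. Every agent pays $c/N$, where

$$c=\lambda ms^2+|z|^2+|u|^2+\frac{42m}{\delta^2}|v|^2,\qquad \lambda=1+\frac{10\log(16q)}{m\delta},$$

and $u$ collects all inputs. Here $n=3m+2$, and we take $\sigma_\eta=1$. The inputs $v$ serve only to hide $\theta$ from the replay distribution.

**Theorem 4.1 (Error amplification lower bound).** *Example 2, with $\theta$ unknown, is $(H,C)$-bounded with $J^*\le H\le21J^*$ and $C$ polynomial in $m/\delta$. Let $\theta$ be uniform on the sphere. There is a way of answering evaluations with accuracy $\delta$ such that every critic-based algorithm with $q$ evaluations has, with probability at least $1/2$,*

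$$J(\widehat K)-J^*\ge\frac H{500}\min\Big\{1,\frac{m\delta}{\log(16q)}\Big\}.$$

Hence a small constant relative loss cannot be guaranteed unless $q>e^{m\delta}/16$. A polynomial number of evaluations requires $\delta=O(\log n/n)$.

The lower bound also applies to guarantees in relative Frobenius norm, the form used in Theorem 5.1 of Syed and Bai (2025a). Indeed, if $E=\widetilde Q-Q$ satisfies (2), then $\langle\delta Q-E,\delta Q+E\rangle\ge0$, so $\|E\|_F\le\delta\|Q\|_F$. The errors here are adversarial. The theorem limits what follows from such a guarantee alone, and does not describe the random errors of a particular estimator.

Algorithm 1 attains the lower bound up to logarithms.

> **Algorithm 1: Optimistic policy search**
>
> For $l=1,\dots,q$:
> 1. Let $\mathcal M_l$ contain the instances of $\mathcal M$ for which all earlier answers satisfy (2).
> 2. Choose an instance in $\mathcal M_l$ and a gain $K^l\in\mathcal K$ whose cost is within $\delta H$ of the infimum over all such pairs.
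> 3. Evaluate $K^l$, and record $\widetilde J_l=\sum_j\operatorname{Tr}\big((F_j^{K^l})^\top\widetilde Q_jF_j^{K^l}\big)$.
>
> Output the gain with the smallest $\widetilde J_l$.

**Theorem 4.2 (Error amplification upper bound).** *Consider any graphs, any $(H,C)$-bounded pair $(\mathcal M,\mathcal K)$, and $0<\delta\le1/3$. With $q=\lceil n/\delta\rceil$ and any answers satisfying (2), Algorithm 1 returns $\widehat K$ with*

$$J(\widehat K)-J^*\le19\,n\delta H\log\big(1+2qC^6/\delta^2\big).$$

The loss never exceeds $H$. Thus, when $q\ge n/\delta$ and $C$ are polynomial in $n/\delta$, the worst-case loss is $H\min\{1,n\delta\}$ up to logarithmic factors.

## 5 Consequences for MALSPI and the decomposition

The actor of MALSPI is

$$K_i\leftarrow K_i-\alpha\,\mathbb E\big[\nabla_{u_i}\widehat Q_i(x,u)\big|_{u=Kx}\,x_{\mathcal I_O^i}^\top\big]. \tag{5}$$

Syed and Bai (2025a) do not specify the law of $x$ in this expectation. We take the replay distribution, since their algorithm collects no other data and their simulations use pure exploration. With exact critics and no eigenvalue floor, the algorithm is then critic-based. With the on-policy law, (5) would be a true gradient step, which lies outside our model.

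**Proposition 5.1.** *In Example 1, let $0<\alpha<1/(\beta\max\{1+\sigma_\eta^2,2g^2\})$. With exact critics and the replay distribution, iteration (5) converges to $K=0$ from every initial gain, including an optimal one. This limit is a strict saddle point of $J$, and $J(0)\ge(g/3)J^*$.*

The decomposition itself has a benefit beyond sample size, because separate critics carry more information than their sum.

**Example 3.** A leader has state $(s,y)$, and follower $a=1,\dots,m$ has state $(h_a,z_a)$ and observes only the leader. For a unit vector $\theta\in\mathbb R^m$,

$$s^+=w,\quad y^+=s+w,\quad h_a^+=\theta_as+w,\quad z_a^+=h_a+u_a+w,\qquad u_a=k_ay+\ell_as.$$

Follower $a$ pays $z_a^2+u_a^2$. The leader observes nothing and pays $u_0^2$ for an input with no effect. All structured gains are admissible, and $J$ is a strongly convex quadratic.

**Proposition 5.2.** *In Example 3, six exact evaluations of the local Q-functions almost surely determine $J$, for every $m$. Suppose instead that an algorithm receives only the exact sum $\sum_jQ_j^K$, and no replay distribution. For uniform $\theta$ and $q\le m-2$ evaluations,*

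$$\mathbb E\big[J(\widehat K)-J^*\big]\ge\Big(1-\frac{q+1}m\Big)\big(J(0)-J^*\big).$$

In this example, the sum is the leader's direct critic.

## 6 Conclusion

For critic-based algorithms, the dimension of the largest value dependence set gives the worst-case number of exact evaluations up to an additive constant. It also gives the amplification of adversarial errors up to logarithms. Better general guarantees must therefore use more than the critics, their error bounds and the replay distribution, for example transitions or on-policy covariances. Our upper bounds are not computationally efficient, and our lower bounds use particular graphs. The exact evaluation complexity of each given triple of graphs remains open.

# Appendix

## A Proof of Theorem 3.1

We first prove a version of the hidden Haar argument used by Dereziński et al. (2026). Define $\chi(k)=(k^\top Ue_1)^2/|k|^2$, with $\chi(0)=0$.

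**Lemma A.1.** *Let $U$ be Haar distributed and let $q\le m-2$. Suppose a randomized procedure chooses $k_1,\dots,k_{q+1}$, where $k_l$ depends on $U$ only through $U^\top k_1,\dots,U^\top k_{l-1}$. Then $\chi(k_{q+1})\le Y$ for a random variable $Y$ with the law in (3).*

*Proof.* Fix the internal randomness. Use Gram–Schmidt to build orthonormal vectors $f_1,\dots,f_{q+1}$ with $k_l\in\operatorname{span}(f_1,\dots,f_l)$. If $k_l$ is already in the earlier span, choose $f_l$ by a fixed rule. Put $b_l=U^\top f_l$. Then $f_l$ is a function of $b_1,\dots,b_{l-1}$.

A uniformly random isometry sends a fixed unit vector to a uniform unit vector. Given that image, it is a uniformly random isometry between the orthogonal complements. By induction, given $b_1,\dots,b_{l-1}$, the map $U^\top$ is a uniformly random isometry from $\{f_1,\dots,f_{l-1}\}^\perp$ to $\{b_1,\dots,b_{l-1}\}^\perp$. Hence $(b_1,\dots,b_{q+1})$ is a uniform orthonormal frame.

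It follows that $Y=\sum_l(b_l^\top e_1)^2$ has the stated Beta law. Also $Y=\sum_l(f_l^\top Ue_1)^2$ is the squared length of the projection of $Ue_1$ on a subspace containing $k_{q+1}$. ∎

**The information available.** Following the noise-free trajectory for two steps gives

$$Q_z^K=z^2+\frac{u_z^2}g+(h+u_z)^2+\frac{(k^\top Uv)^2}g+\big((g+1)s+k^\top Uv\big)^2. \tag{6}$$

The other local Q-functions equal their stage costs. So an evaluation depends on $U$ only through $U^\top k$.

Under the replay distribution, $s,h,y,z$ and the current inputs depend on disjoint sets of noise variables, so they are independent. Moreover $y\sim\mathcal N(0,(1+\sigma_\eta^2)I)$. This distribution therefore does not depend on $U$, and Lemma A.1 applies with $k_{q+1}=\hat k$.

**The cost.** Put $\gamma=k^\top U\kappa$. Substituting the controllers in the Q-functions and taking traces gives

$$J(K)=2+(g+1)^2+\beta\big(|k|^2+\kappa^\top D\kappa+\gamma^2+2g\gamma\big). \tag{7}$$

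Let $\mu^2=\chi(k)+(1-\chi(k))/(2g^2)$, so that $|D^{-1/2}U^\top k|=\mu|k|$. By Cauchy–Schwarz,

$$|\gamma|\le\mu|k|\sqrt{\kappa^\top D\kappa}\le\frac\mu2\big(|k|^2+\kappa^\top D\kappa\big).$$

Hence

$$J(K)-J(0)\ge\beta\big(\gamma^2-2(g-1/\mu)|\gamma|\big). \tag{8}$$

Since $\mu\le1$, the right side is at least $-\beta(g-1)^2$. This value is attained at $k=\sqrt{g-1}\,Ue_1$ and $\kappa=-\sqrt{g-1}\,e_1$, which gives the formula for $J^*$.

By (8), an improvement requires $\mu>1/g$, which is equivalent to $\chi(k)>1/(2g^2-1)$. Lemma A.1 now gives (3).

**Parts (a) and (b).** Put $p=q+1$. Lemma 2.2 of Dasgupta and Gupta (2003) states that, for $a>1$,

$$\Pr[Y\ge ap/m]\le\exp\Big(-\frac{ap}2\Big(1-\frac{1+\log a}a\Big)\Big).$$

Take $a=m/(2g^2p)\ge2$. Then $ap/m<1/(2g^2-1)$, and the inner bracket is at least $(1-\log2)/2>4/27$. This proves (a).

For (b), the threshold in (3) tends to $1$ as $g\downarrow1$, and $Y<1$ almost surely. ∎

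**Remark A.2.** If agents may have different dimensions, the same proof works with three agents that each observe exactly their own state. Give the first agent state $s$ and input $v$, and the second state $y$ and input $u_z$. Each pays for its input as before. Give the third agent state $(h,z)$, an input $u_0$ with no effect, and cost $z^2+u_0^2$. The third gain only adds a nonnegative term to (7), and all Q-functions still depend on $U$ only through $U^\top k$.

## B Proof of Theorem 3.2

The following lemma is a variant of the dimension count of Sontag (2002).

**Lemma B.1.** *Let $f(\xi,K)$ be a polynomial on $\mathbb R^a\times\mathbb R^p$, and let $q>a$. For Lebesgue-almost every $(K^1,\dots,K^q)$, every $\xi$ with $f(\xi,K^1)=\dots=f(\xi,K^q)=0$ satisfies $f(\xi,\cdot)\equiv0$.*

*Proof.* We use two facts about semialgebraic sets (van den Dries, 1998, Chapter 4). A set whose fibers over $\mathbb R^a$ have dimension at most $b$ has dimension at most $a+b$, and projections do not increase dimension.

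Consider the semialgebraic set of tuples $(\xi,K^1,\dots,K^q)$ such that $f(\xi,\cdot)\not\equiv0$ and $f(\xi,K^l)=0$ for all $l$. Its fibers over $\xi$ have dimension at most $q(p-1)$. Its projection on $\mathbb R^{qp}$ therefore has dimension at most $a+q(p-1)<qp$, and so has measure zero. ∎

Fix an agent $j$ and drop the index. Let $e$ range over the sums of two standard basis vectors of the state–input space, not necessarily distinct. The values $e^\top Xe$ determine a symmetric matrix $X$.

For any instance $(G',M')$ on the given graphs, each column of $G'$ is supported on at most $d$ known coordinates. Thus $G'e$ lies in a fixed subspace $W_e$ of dimension at most $\min\{n,2d\}$. Using the true matrices $P^K$ and $Q^K$, define

$$f_e(\mu,\xi;K)=\mu+\xi^\top P^K\xi-e^\top Q^Ke,\qquad(\mu,\xi)\in\mathbb R\times W_e.$$

By (1) and Cramer's rule, $f_e$ becomes a polynomial after multiplication by $\det(I-GF^K\otimes GF^K)$. This factor is nonzero for stabilizing $K$.

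Since $q>1+\dim W_e$, Lemma B.1 applies. Almost surely, for all the finitely many pairs $(j,e)$ and all $(\mu,\xi)$, if $f_e$ vanishes at the sampled gains then it vanishes on $\mathcal K$.

Now let a second instance in $\mathcal M$, marked by primes, have the same Q-functions at the sampled gains $K^l$. By (1) it has the same value matrices there, so $Q^{K^l}=\Gamma'(P^{K^l})$. This says that $f_e(e^\top M'e,G'e;K^l)=0$ for all $e$ and $l$. Therefore

$$Q^K=\Gamma'(P^K)\qquad\text{for all }K\in\mathcal K.$$

Thus $(P^K,Q^K)$ solves (1) for the second instance. That solution is unique because $K$ stabilizes the second instance, so $Q'^K=Q^K$. ∎

## C Proof of Theorem 4.1

All local Q-functions equal $Q^K/N$, where $Q^K$ is the Q-function of $c$. We work with $Q^K$ and take $H_j=H/N$.

**The cost.** Define the symmetric matrix $X_K$ by

$$y^\top X_Ky=2(\ell^\top y)(k^\top y)+(1+2|\ell|^2)(k^\top y)^2. \tag{9}$$

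On $\mathcal K$ we have $\|X_K\|\le5$. Summing costs along the noise-free trajectory gives

$$x^\top P^Kx=|z|^2+|\ell|^2r^2+|h+\ell r|^2+y^\top(I+X_K)y+m\big(\lambda+1+\theta^\top X_K\theta\big)s^2. \tag{10}$$

In particular $I+X_K\succeq0$. Taking the trace,

$$J(K)=(\lambda+4)m+m\,\theta^\top X_K\theta+\big[2|\ell|^2+2\ell^\top k+(1+2|\ell|^2)|k|^2\big]. \tag{11}$$

The bracket lies in $[0,7]$, so $(\lambda+3)m\le J(K)\le(\lambda+9)m+7$. The choice $k=\theta/3$, $\ell=-\theta$ gives

$$J^*\le(\lambda+4)m-\frac m3+\frac53. \tag{12}$$

**Boundedness.** Let $\Sigma^K$ be the stationary state covariance. By (1),

$$\langle Z^K,Q^{K'}\rangle=J(K)+\langle\Sigma^K-I,P^{K'}\rangle.$$

The matrix $\Sigma^K-I$ is positive semidefinite and vanishes on the coordinate $s$. Its blocks for $y,h,r,z$ have traces at most $m$, $2m$, $m+1$ and $8m+4$, respectively. By (10), $P^{K'}$ has norm at most $6$ on these coordinates. Hence

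$$\langle Z^K,Q^{K'}\rangle\le(\lambda+81)m+37\le H:=(\lambda+82)m.$$

Since $\lambda\ge1$, we get $J^*\le H\le21J^*$. Also $\|G\|=O(\sqrt m)$, $\|Z^K\|_F=O(m)$ and $\|M\|_F/H=O(\sqrt m/\delta^2)$. This verifies (4).

**The replay distribution.** Under exploration with $\sigma_\eta=1$, the vectors $y(t)$ are independent over time, with covariance $m(\theta\theta^\top+\Pi)+I=(m+1)I$. At any one time, $s,y,h,r,z$ and the inputs are independent, with isotropic Gaussian laws that do not involve $\theta$.

**The answers.** Put $\xi=\sqrt m(\theta s+\Pi v)$. The noise-free successor of $s$ is zero. By (1) and (10), $Q^K(x,u)$ therefore depends on $\theta$ only through the term $\xi^\top(I+X_K)\xi$. Let $\bar Q^K$ be obtained by replacing this term with $ms^2$. Then $\bar Q^K$ does not depend on $\theta$.

We answer with $\bar Q^K/N$ whenever this satisfies (2), and with $Q^K/N$ otherwise.

Let $L=\log(16q)$, and call $K$ *uninformed* if $(k^\top\theta)^2$ and $(\ell^\top\theta)^2$ are both at most $2L/m$. In that case (9) gives $|\theta^\top X_K\theta|\le10L/m$. Using $\|I+X_K\|\le6$ and $12|s||v|\le\delta s^2+36|v|^2/\delta$, we obtain

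$$\begin{aligned}|Q^K(x,u)-\bar Q^K(x,u)|&\le m\Big(\frac{10L}ms^2+12|s||v|+6|v|^2\Big)\\&\le\delta\Big(\lambda ms^2+\frac{42m}{\delta^2}|v|^2\Big)\le\delta\,Q^K(x,u).\end{aligned}$$

So every uninformed query is answered with $\bar Q^K/N$.

**The loss.** Fix the algorithm's randomness, and run it with every answer equal to $\bar Q^K/N$. Its queries and output are then independent of $\theta$.

For $|a|\le1$ and $\tau\ge0$, the spherical cap bound is $\Pr[|a^\top\theta|>\tau]\le2e^{-m\tau^2/2}$ (Ball, 1997, Lemma 2.2). It has two consequences:

- All $q$ queries are uninformed, except with probability at most $4qe^{-L}=1/4$.
- The output satisfies $(\hat k^\top\theta)^2\le1/24$ and $(\hat\ell^\top\theta)^2\le1/24$, except with probability at most $4e^{-m/48}\le1/4$.

When both events hold, the actual run coincides with this run, by induction on the queries. Moreover $\theta^\top X_{\widehat K}\theta\ge-1/12$. By (11) and (12),

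$$J(\widehat K)-J^*\ge\frac m4-\frac53\ge\frac m5=\frac H{415+50L/(m\delta)}\ge\frac H{500}\min\Big\{1,\frac{m\delta}L\Big\}.\qquad∎$$

## D Proof of Theorem 4.2

Let $L=\log(1+2qC^6/\delta^2)\ge1$, and let $J^{(l)}$ be the cost function of the instance chosen in round $l$. The true instance always belongs to $\mathcal M_l$, so

$$J^{(l)}(K^l)\le J^*+\delta H. \tag{13}$$

Fix an agent $j$ and drop its index from matrices. For a round $l$, mark the chosen instance by primes. Let $\Sigma'$ and $Z'$ be its stationary state and state–input second moments under $K^l$. Define the affine functional

$$\Delta_l(P)=\langle Z',\Gamma(P)-\Gamma'(P)\rangle.$$

**The current gain.** We have $Z'=F^{K^l}\Sigma'(F^{K^l})^\top$ and $G'Z'G'^\top=\Sigma'-I$. For the true matrix $P=P^{K^l}$, equation (1) gives

$$\langle Z',\Gamma(P)\rangle=\langle\Sigma',P\rangle,\qquad\langle Z',\Gamma'(P)\rangle=J_j^{(l)}(K^l)+\langle\Sigma'-I,P\rangle.$$

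Subtracting,

$$\Delta_l(P^{K^l})=J_j(K^l)-J_j^{(l)}(K^l). \tag{14}$$

**Earlier gains.** Let $i<l$, and let $Q,P,Q',P'$ be the matrices of the two instances at $K^i$. The same answer satisfies (2) for both instances. Since $\delta\le1/3$, this gives $\pm(Q-Q')\preceq3\delta Q'$, and hence $\pm(P-P')\preceq3\delta P'$. Now

$$\Gamma(P)-\Gamma'(P)=(Q-Q')-G'^\top(P-P')G',\qquad G'^\top P'G'\preceq Q'.$$

Thus $\pm(\Gamma(P)-\Gamma'(P))\preceq6\delta Q'$. Applying (4) to the chosen instance yields

$$|\Delta_l(P^{K^i})|\le6\delta H_j\qquad(i<l). \tag{15}$$

**Summing over rounds.** We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Write $\Delta_l(P^{K^i})/H_j=\omega_l^\top\phi_i$, where

$$\phi_i=\Big(1,\ \frac{\operatorname{svec}P^{K^i}}{H_j}\Big),\qquad\omega_l=\Big(\frac{\langle Z',M-M'\rangle}{H_j},\ \operatorname{svec}\big(GZ'G^\top-G'Z'G'^\top\big)\Big).$$

These vectors have dimension at most $2n^2$. Since $\|P^{K^i}\|_F\le\operatorname{Tr}P^{K^i}\le H_j$, we have $|\phi_i|^2\le2$. By (4), $|\omega_l|^2\le8C^6$. Put

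$$V_l=\frac{\delta^2}{C^6}I+\sum_{i<l}\phi_i\phi_i^\top,\qquad a_l=\min\{1,\phi_l^\top V_l^{-1}\phi_l\}.$$

By (15), $\omega_l^\top V_l\omega_l\le8\delta^2+36\delta^2(l-1)\le36\delta^2q$. By (14), $|\omega_l^\top\phi_l|\le1$. Using Cauchy–Schwarz when $a_l<1$, and the latter bound when $a_l=1$, we get

$$|\omega_l^\top\phi_l|\le6\delta\sqrt{q\,a_l}+a_l.$$

The matrix determinant lemma gives

$$\sum_{l=1}^qa_l\le2\sum_{l=1}^q\log\big(1+\phi_l^\top V_l^{-1}\phi_l\big)=2\log\frac{\det V_{q+1}}{\det V_1}\le4n^2L.$$

By Cauchy–Schwarz again, and since $q\ge n/\delta$,

$$\frac1q\sum_{l=1}^q\big|J_j(K^l)-J_j^{(l)}(K^l)\big|\le H_j\Big(12n\delta\sqrt L+\frac{4n^2L}q\Big)\le16n\delta LH_j.$$

Sum over $j$ and use (13). Some round then has $J(K^l)\le J^*+\delta H+16n\delta LH$.

Finally, (2) gives $|\widetilde J_l-J(K^l)|\le\delta H$ for every $l$. Choosing the smallest $\widetilde J_l$ loses at most another $2\delta H$, so the total loss is at most $19n\delta LH$. ∎

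## E Proof of Proposition 5.1

Under the replay distribution, the state blocks are independent and centered, with $\mathbb Es^2=1$ and $\mathbb Eyy^\top=(1+\sigma_\eta^2)I$. Put $b=U^\top k$. By (6) and the input costs, iteration (5) is

$$k\leftarrow\big(1-2\alpha\beta(1+\sigma_\eta^2)\big)k,\qquad\kappa\leftarrow\big(I-2\alpha\beta(D+bb^\top)\big)\kappa-2\alpha\beta g\,b.$$

The bound on $\alpha$ gives $k\to0$ and $\|I-2\alpha\beta D\|<1$. The recursion for $\kappa$ is therefore eventually a uniform contraction with a vanishing input, so $\kappa\to0$.

By (7), $K=0$ is stationary. At $(k,\kappa)=\epsilon(Ue_1,-e_1)$ the cost is $J(0)-2\beta(g-1)\epsilon^2+\beta\epsilon^4$, so $K=0$ is a strict saddle. Finally, $(g/3)J^*\le g^2+4g/3\le J(0)$. ∎

## F Proof of Proposition 5.2

Each value dependence set contains at most the leader and one follower. Hence $n=4$, and Theorem 3.2 gives the first claim.

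For the second claim, write $u=(u_1,\dots,u_m)$. The noise-free trajectory gives

$$\sum_jQ_j^K=u_0^2+|z|^2+|u|^2+|h+u|^2+\big(2|k|^2+2k^\top\theta+1\big)s^2.$$

Taking traces, $J(K)=2m+1+4|k|^2+2|\ell|^2+2k^\top\theta$. Therefore

$$J(K)-J^*=4|k+\theta/4|^2+2|\ell|^2,\qquad J(0)-J^*=1/4.$$

Write $\theta=Ue_1$ with $U$ Haar distributed. Each answer depends on $U$ only through the first coordinate of $U^\top k$, so Lemma A.1 gives $\mathbb E\chi(\hat k)\le\mathbb EY=(q+1)/m$.

The squared distance from $\theta$ to the span of $\hat k$ is $1-\chi(\hat k)$. Hence $J(\widehat K)-J^*\ge(1-\chi(\hat k))/4$, and taking expectations proves the claim. ∎
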